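\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Psym}{\mathcal{P}_{\mathrm{sym}}(X^N)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\kall}{\kappa^*}
\newcommand{\kuni}{\overline{\kappa}}

\title{Sharp Thresholds for the Support of Optimizers in Repulsive Multi-Marginal Optimal Transport on Finite State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

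\begin{quote}
\footnotesize
\noindent{\bf Abstract.} We study symmetric optimal transport with $N$ marginals, $\ell$ sites and a pair-cost. For the uniform marginal, V\"ogler proved that optimizers spread the $N$ particles as evenly as possible over the sites once the diagonal of the pair-cost exceeds its smallest off-diagonal entry by more than $1+\ell N^{\ell+1}$ times the off-diagonal oscillation. We replace this factor by $2\min\{N,\lceil \ell/2\rceil\}-2$ and extend the result to arbitrary marginals and non-constant diagonals. In this generality the new factor is optimal for all $N\ge2$ and $\ell\ge3$. For the uniform marginal alone it is always optimal up to a factor of two. There we also find the best factor exactly when $\ell\ge N^2$, and up to rounding by $\frac12$ when $N$ lies within $\ell/5$ of a positive multiple of $\ell$. Finally, we determine all pairs $(N,\ell)$ for which strong repulsion guarantees an optimizer in Monge-form.
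\end{quote}

\section{Introduction}
\label{sec:Intro}

A multi-marginal optimal transport (OT) problem asks for the cheapest joint distribution of $N$ variables whose individual distributions are prescribed. In electronic structure theory the variables are the positions of $N$ indistinguishable particles which repel each other in pairs \cite{BDG12,CFK13}. After discretization the particles live on a finite set of sites $X=\{1,\ldots,\ell\}$, and the problem reads
\begin{multline}
\label{eq:Problem}
\text{Minimize } C_v[\gamma]:=\int_{X^N}\sum_{1\le k<k'\le N}v(x_k,x_{k'})\,d\gamma(x_1,\ldots,x_N)\\
\text{over }\gamma\in\Psym\text{ subject to }\gamma\mapsto\lambda .
\end{multline}
Here $N,\ell\ge2$, the pair-potential $v:X^2\to\R$ is symmetric, and $\Psym$ consists of the probability measures on $X^N$ that are invariant under permutations of the coordinates. The constraint $\gamma\mapsto\lambda$ says that all one-point marginals of $\gamma$ equal the probability vector $\lambda$. We call admissible measures \emph{couplings}. The uniform marginal is denoted by $\overline\lambda$.

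Write $v_{ij}=v(i,j)$, and let $\vmin$ and $\vmax$ be the smallest and the largest off-diagonal entry. Large diagonal entries make it expensive for particles to share a site. One then expects the number $n_i$ of particles on site $i$ to fluctuate as little as its mean $N\lambda_i$ permits, that is,
\begin{equation}
\label{eq:Balanced}
n_i\in\{\lfloor N\lambda_i\rfloor,\lceil N\lambda_i\rceil\}\quad\text{for all }i\in X .
\end{equation}
We measure the strength of the repulsion by the factor $\kappa$ in the condition
\begin{equation}
\label{eq:Rep}
\min_{i\in X}v_{ii}>\vmin+\kappa\,(\vmax-\vmin).
\end{equation}
V\"ogler \cite[Theorem 5.2]{Vo19} proved that \eqref{eq:Balanced} holds on the support of every optimizer if $\lambda=\overline\lambda$, the diagonal is constant, and \eqref{eq:Rep} holds with
\[
\kappa=1+\ell N^{\ell+1}.
\]
The exponential size of this factor comes from a determinant estimate for the smallest weight in an extremal coupling. We are not aware of a later improvement. The case $\vmin=\vmax$, $N\lambda\in\Z^\ell$ with constant diagonal goes back to \cite[Corollary 2.2]{FV18}.

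Our aim is to find out how much repulsion is really needed. The main result, Theorem \ref{the:Main}, gives \eqref{eq:Balanced} for every marginal, and without assuming a constant diagonal, with
\begin{equation}
\label{eq:Kappa}
\kappa=2\min\Big\{N,\Big\lceil\frac\ell2\Big\rceil\Big\}-2 .
\end{equation}
For each $N\ge2$ and $\ell\ge3$ this statement fails with any smaller factor. For ten particles on three sites, for instance, the factor drops from $30001$ to $2$.

Two other lines of work are close to ours. The first shows that optimal plans for singular repulsive costs keep the particles apart \cite{BCD18,CDS19,GKR18}; see \cite{DNP26} for a recent version with moment constraints. These results concern marginals without large atoms and correspond to the case $N\lambda_i<1$ of \eqref{eq:Balanced}. From them we take the idea of exchanging particles between configurations in the support.

The second is discrete convex analysis. That some optimizer satisfies \eqref{eq:Balanced} for every $\lambda$ means that the cost, as a function of $(n_1,\ldots,n_\ell)$, is integrally convex in the sense of Favati and Tardella \cite{FT90}. Diagonally dominant quadratic forms are integrally convex on $\Z^\ell$ \cite{FT90,MT22}. This criterion does not survive the constraint $\sum_i n_i=N$, see Remark \ref{rem:Main}. Our exchange acts on the coordinates where two configurations differ most, as in the parallelogram inequalities of \cite{MMTT17,TT20}, and is modified so as to preserve the particle number.

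Section \ref{sec:Occ} rewrites \eqref{eq:Problem} in terms of occupation numbers. Section \ref{sec:Model} obtains lower bounds on $\kappa$ from a model problem, and Section \ref{sec:Arb} proves the main result.

In Section \ref{sec:Uni} we return to the uniform marginal, for which the best factor $\kuni$ always lies between one half of \eqref{eq:Kappa} and \eqref{eq:Kappa} itself. With $r$ the distance from $N$ to the nearest multiple of $\ell$, we show that
\begin{align*}
\kuni&=\max\{N,2N-4\}&&\text{if }\ell\ge N^2,\\
\Big\lfloor\frac{\ell+r}2\Big\rfloor\le\kuni&\le\frac{\ell+r}2&&\text{if }N>\frac\ell2\text{ and }\ell\ge\max\{3,5r\}.
\end{align*}

Section \ref{sec:Monge} concerns Monge's ansatz, which can fail for pair-costs already when $N=\ell=3$ \cite{Fr19}. Under strong repulsion it is known to hold for $r\le1$ \cite{Vo19}. We prove that it holds for all strongly repulsive pair-costs precisely when $r\le2$ or $r=\ell/2$. The proof also confirms a conjecture for $\ell=4,5$ and answers a question for $\ell=6$, both raised at the end of \cite{Vo19}.

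\section{Occupation Numbers and Balanced Couplings}
\label{sec:Occ}

For $A\subseteq X$ let $\one_A$ be its indicator vector, and put $\one=\one_X$ and $e_i=\one_{\{i\}}$. For $y\in\R^\ell$ we write $y(A)=\sum_{i\in A}y_i$. The Euclidean norm of $y$ is $|y|$, and its positive and negative parts are $y^+,y^-\ge0$.

Up to the order of its coordinates, a point of $X^N$ is determined by its occupation vector, which is an element of
\[
\Omega=\{n\in\Z^\ell:\ n\ge0,\ n(X)=N\}.
\]
As in \cite{FV18,Vo19}, we therefore identify $\gamma\in\Psym$ with the law of a random vector $n\in\Omega$. The support and the weights of $\gamma$ always refer to this law. The marginal constraint becomes $\E n=N\lambda$. With $V=(v_{ij})$, the cost becomes $C_v[\gamma]=\E H(n)$, where
\begin{equation}
\label{eq:H}
H(n)=\frac12n^TVn-\frac12\sum_iv_{ii}n_i=\sum_iv_{ii}\frac{n_i(n_i-1)}2+W(n)
\end{equation}
and $W(n)=\sum_{i<j}v_{ij}n_in_j$. We use these formulas on all of $\R^\ell$. Adding an affine function to $H$ changes the cost of every coupling by the same constant.

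\begin{defi}[balanced couplings and thresholds]
A vector $n\in\Omega$ is balanced if it satisfies \eqref{eq:Balanced}. A coupling is balanced if all vectors in its support are. For $\ell\ge3$, let $\kall(N,\ell)$ be the infimum of those $\kappa\ge0$ for which \eqref{eq:Rep} implies that all optimizers of \eqref{eq:Problem} are balanced, for every $v$ and every $\lambda$. Let $\kuni(N,\ell)$ be the same infimum with the marginal fixed to be $\overline\lambda$.
\end{defi}

\begin{lem}[raising the diagonal]
\label{lem:Raise}
Suppose that \eqref{eq:Problem} has a balanced optimizer. Let $v'$ agree with $v$ off the diagonal, and let $v'_{ii}\ge v_{ii}+t$ for all $i$ and some $t>0$. Then every coupling $\gamma$ satisfies
\[
C_{v'}[\gamma]-\min C_{v'}\ge\frac t2\,\Prob(n\text{ is not balanced}).
\]
In particular, all optimizers for $v'$ are balanced.
\end{lem}

\begin{proof}
The function $g_i(k)=\frac12(k-\lfloor N\lambda_i\rfloor)(k-\lceil N\lambda_i\rceil)$ vanishes at the values allowed by \eqref{eq:Balanced} and is at least $\frac12$ at all other integers. It differs from $k(k-1)/2$ by an affine function. Hence
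\[
C_{v'}[\gamma]=C_v[\gamma]+\sum_i(v'_{ii}-v_{ii})\,\E g_i(n_i)+\text{const}.
\]
A balanced optimizer for $v$ minimizes the first term and makes the sum vanish. The claim follows.
\end{proof}

We call $v$ \emph{normalized} if $0\le v_{ij}\le1$ for $i\ne j$. Adding a constant to $v$, or multiplying it by a positive number, does not change the optimizers. These operations turn any potential satisfying \eqref{eq:Rep} into a normalized one with $\min_iv_{ii}>\kappa$, also when $\vmin=\vmax$. By Lemma \ref{lem:Raise}, a factor $\kappa$ is therefore sufficient as soon as a balanced optimizer exists for all normalized potentials with constant diagonal $B=\kappa$, or for all those with constant diagonal $B>\kappa$.

For the uniform marginal we will also use shifted coordinates. Write
\begin{equation}
\label{eq:Shift}
N=m\ell+\sigma r,\qquad n=m\one+\sigma y,
\end{equation}
with integers $m\ge0$, $0\le r\le\ell/2$ and $\sigma=\pm1$. Then $y\in\Z^\ell$ satisfies $y(X)=r$, and the marginal constraint reads $\E y=\frac r\ell\one$. Since $H(n)-H(y)$ is affine in $y$, we may minimize $\E H(y)$ instead of $\E H(n)$. The balanced vectors correspond exactly to $y=\one_S$ with $S\subseteq X$ and $|S|=r$. For them $H(y)=W(y)$.

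\section{A Model Problem: Two Groups of Sites}
\label{sec:Model}

Let $\ell\ge3$, and let $A$ be a nonempty proper subset of $X$. In this section the diagonal is a constant $B$. For $i\ne j$ we set $v_{ij}=1$ if exactly one of $i,j$ lies in $A$, and $v_{ij}=0$ otherwise. Thus $\vmin=0$, $\vmax=1$ and
\[
H(y)=B\sum_i\frac{y_i(y_i-1)}2+y(A)\,y(A^c).
\]
If an unbalanced coupling costs no more than every balanced one, then some optimizer is unbalanced. Since \eqref{eq:Rep} holds for all $\kappa<B$, the corresponding threshold is then at least $B$. Below, all random sites and subsets are drawn uniformly.

\begin{thm}[lower bounds on the thresholds]
\label{the:Lower}
Let $N\ge2$ and $\ell\ge3$.
\begin{enumerate}[a)]
\item $\kall(N,\ell)\ge2\min\{N,\lceil\ell/2\rceil\}-2$.
\item If $N>\ell/2$ and $r<\ell/2$, then $\kuni(N,\ell)\ge\min\{\lfloor(\ell+r)/2\rfloor,\ell-r\}$.
\item $\kuni(N,\ell)\ge\min\{N,\lfloor\ell/2\rfloor\}$.
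\end{enumerate}
\end{thm}

\begin{proof}
a) Let $p=\min\{N,\lceil\ell/2\rceil\}\ge2$ and $B=2p-2$. Put $A=\{1,\ldots,p-1\}$ and $D=\{p,\ldots,2p-1\}$, and define
\[
n'=\one_A+(N-p+1)e_1,\qquad n''=\one_D+(N-p)e_1,\qquad N\lambda=\tfrac12(n'+n'').
\]
Neither $n'$ nor $n''$ is balanced, because their first entries differ by $1$ from the integer $N\lambda_1$. With $d=2(n-N\lambda)$, any coupling has cost
\[
H(N\lambda)+\tfrac18\E\,d^TVd,\qquad\text{where }d^TVd=B|d|^2-2d(A)^2 .
\]
For $n\in\{n',n''\}$ we get $d^TVd=B(2p+2)-2p^2$. For balanced $n$ we have $d_i=\pm1$ if $2\le i\le2p-1$ and $d_i=0$ otherwise. Hence
\[
d^TVd\ge B(2p-2)-2(p-2)^2=B(2p+2)-2p^2 .
\]
So the coupling with weight $\frac12$ on each of $n'$ and $n''$ costs no more than any balanced one.

b) We use the coordinates \eqref{eq:Shift}. Here $m\ge1$, so every $y\in\{-1,0,1\}^\ell$ with $y(X)=r$ gives an element of $\Omega$. Choose
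\[
B=|A|=\min\{\lfloor(\ell+r)/2\rfloor,\ell-r\},\qquad q=|A|-r .
\]
Then $q\ge1$ and $|A^c|\ge\max\{q,r\}$. Let $y^*=\one_A-\one_M$, where $M$ is a random $q$-element subset of $A^c$. This vector is unbalanced, and $H(y^*)=Bq-|A|q=0$.

If $r\ge1$, take $y=y^*$ with probability $r/\ell$, and otherwise let $y$ be the indicator vector of a random $r$-element subset of $A^c$. Then $\E y_i=r/\ell$ on $A$. By symmetry and $y(X)=r$, the same holds on $A^c$. If $r=0$, take $y=\pm y^*$ with equal probabilities. In both cases $\E H(y)=0$, whereas $H(\one_S)\ge0$ for all $S$.

c) If b) applies, it gives the claim. Otherwise $N\le\ell/2$ or $r=\ell/2$. Then $r=\min\{N,\lfloor\ell/2\rfloor\}\ge2$, and we may take $\sigma=1$. Choose $|A|=r-1$ and $B=r$. A balanced vector satisfies $H(y)=y(A)(r-y(A))\ge y(A)$. Thus every balanced coupling has $\E H(y)\ge r(r-1)/\ell$.

Now take $y=\one_A+e_i$, with a random $i\in A$, with probability $(r-1)/\ell$. Otherwise take the indicator vector of a random $r$-element subset of $A^c$. This unbalanced coupling has $\E y=\frac r\ell\one$ and $\E H(y)=r(r-1)/\ell$.
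\end{proof}

\section{Support of Optimizers for Arbitrary Marginals}
\label{sec:Arb}

We now show that the example in Theorem \ref{the:Lower} a) is the worst one. The argument moves an arbitrarily small amount of mass, so it needs no lower bound on the weights of an optimizer.

\begin{lem}[exchange of particles]
\label{lem:Exchange}
Let $n,n'$ lie in the support of an optimizer of \eqref{eq:Problem}, and suppose that $\|n-n'\|_\infty\ge2$. Then there are $y\in\Z^\ell$ and sites $i\ne j$ such that
\begin{equation}
\label{eq:yProp}
y(X)=0,\quad y_i=\|y\|_\infty\ge1,\quad y_j\le0,\quad y^+(X)\le(n-n')^+(X)-1,
\end{equation}
and $(Vy)_i\le(Vy)_j$. If $v$ is normalized and $B=\min_kv_{kk}$, then moreover
\begin{equation}
\label{eq:Exchange}
B\,(y_i-y_j)\le2y^+(X).
\end{equation}
\end{lem}

\begin{proof}
Put $d=n-n'$ and $s=\|d\|_\infty$, and let $I=\{i:d_i=s\}$ and $J_0=\{j:d_j=-s\}$. After interchanging $n$ and $n'$ if necessary, $|I|\ge|J_0|$, so $I\ne\emptyset$. The interchange does not affect $d^+(X)$, because $d(X)=0$.

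The negative entries of $d$ sum to at most $-s|I|$, and each of them is at least $-s$. Hence there are at least $|I|$ of them. Choose $J\supseteq J_0$ with $|J|=|I|$ and $d_j<0$ for all $j\in J$. Set
\[
z=\one_I-\one_J,\qquad y=d-z .
\]
Then $\|y\|_\infty=s-1$, and \eqref{eq:yProp} holds for all $i\in I$ and $j\in J$.

The vectors $n-z$ and $n'+z$ belong to $\Omega$. Moving the same small weight from $n$ to $n-z$ and from $n'$ to $n'+z$ preserves the marginal. By optimality and \eqref{eq:H},
\[
0\ge H(n)+H(n')-H(n-z)-H(n'+z)=z^TVy .
\]
As $|I|=|J|$, there are $i\in I$ and $j\in J$ with $(Vy)_i\le(Vy)_j$. For normalized $v$ we have $(Vy)_i\ge By_i-y^-(X)$ and $(Vy)_j\le By_j+y^+(X)$. Since $y^-(X)=y^+(X)$, this gives \eqref{eq:Exchange}.
\end{proof}

\begin{thm}[support of optimizers under strong repulsion]
\label{the:Main}
Let $N,\ell\ge2$, let $\lambda$ be any marginal, and let $v$ be a symmetric pair-potential. Assume that
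\begin{equation}
\label{eq:CondOne}
\min_iv_{ii}>\vmin+\Big(2\min\Big\{N,\Big\lceil\frac\ell2\Big\rceil\Big\}-2\Big)(\vmax-\vmin),
\end{equation}
or that
\begin{equation}
\label{eq:CondTwo}
v_{ii}-v_{ij}>\sum_{k\ne i,j}|v_{ik}-v_{jk}|\quad\text{for all }i\ne j .
\end{equation}
Then every optimizer of \eqref{eq:Problem} is balanced.
\end{thm}

\begin{proof}
It suffices to show that $\|n-n'\|_\infty\le1$ for all $n,n'$ in the support of an optimizer. Indeed, each $n_i$ then takes one value or two consecutive values, and $\E n_i=N\lambda_i$ gives \eqref{eq:Balanced}.

Suppose otherwise, and take $y,i,j$ from Lemma \ref{lem:Exchange}. Put $\tau=y_i\ge1$ and $\eta=-y_j\ge0$. Under \eqref{eq:CondTwo}, the bound $|y_k|\le\tau$ yields
\[
(Vy)_i-(Vy)_j=(v_{ii}-v_{ij})\tau+(v_{jj}-v_{ij})\eta+\sum_{k\ne i,j}(v_{ik}-v_{jk})y_k>0,
\]
which contradicts the lemma.

For $\ell=2$ the two conditions coincide. So let $\ell\ge3$, assume \eqref{eq:CondOne}, and put $h=\lceil\ell/2\rceil-1\ge1$. We may assume that $v$ is normalized with
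\[
B=\min_kv_{kk}>2\min\{N-1,h\}.
\]
Among the $\ell-1$ entries $y_k$ with $k\ne j$, at most $h$ are positive or at most $h$ are negative. In the first case $y^+(X)\le h\tau$. In the second case $y^+(X)=y^-(X)\le h\tau+\eta$. Moreover, $y^+(X)\le N-1$ by \eqref{eq:yProp}. Altogether,
\[
2y^+(X)\le2\min\{N-1,h\}\,(\tau+\eta)<B(\tau+\eta),
\]
which contradicts \eqref{eq:Exchange}.
\end{proof}

Combining Theorem \ref{the:Main} with Theorem \ref{the:Lower} a) and c) gives the following.

\begin{coro}
\label{cor:Sharp}
For all $N\ge2$ and $\ell\ge3$,
\[
\kall(N,\ell)=2\min\Big\{N,\Big\lceil\frac\ell2\Big\rceil\Big\}-2
\qquad\text{and}\qquad
\tfrac12\kall(N,\ell)\le\kuni(N,\ell)\le\kall(N,\ell).
\]
\end{coro}

\begin{rem}
\label{rem:Main}
We add four comments on Theorem \ref{the:Main}.
\begin{enumerate}[1)]
\item The inequality in \eqref{eq:CondOne} has to be strict, since the example in Theorem \ref{the:Lower} a) satisfies it with equality.
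\item Almost optimal couplings are almost balanced. Let $t>0$ be the difference between the two sides of \eqref{eq:CondOne}. Lower the diagonal by $t'\in(0,t)$, apply Theorem \ref{the:Main} and Lemma \ref{lem:Raise}, and let $t'\to t$. This gives
\[
\Prob(n\text{ is not balanced})\le\frac2t\big(C_v[\gamma]-\min C_v\big)
\]
for every coupling $\gamma$.
\item Condition \eqref{eq:CondTwo} suits short-range interactions. If $\sum_{k\ne i}|v_{ik}|\le R$ for all $i$, it holds as soon as $\min_iv_{ii}>2R$, whatever $N$ and $\ell$ are.
\item Diagonal dominance is not sufficient. Take the example of Theorem \ref{the:Lower} a) with $\ell=5$ and $N\ge3$, and lower $B$ from $4$ to $3$. The same computation shows that no optimizer is balanced. Yet $V$ is strictly diagonally dominant after $\frac12$ is subtracted from every entry.
\end{enumerate}
\end{rem}

\section{Support of Optimizers for the Uniform Marginal}
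\label{sec:Uni}

From now on $\lambda=\overline\lambda$. We remove the factor of two left open by Corollary \ref{cor:Sharp} in two regimes. In the first one there are many more sites than particles, as in a fine discretization.

\begin{thm}[threshold for many sites]
\label{the:Dilute}
For all $N\ge2$ and $\ell\ge3$ we have
\[
\kuni(N,\ell)\le\max\{N,2N-4\}.
\]
Equality holds if $\ell\ge N^2$.
\end{thm}

\begin{proof}
\emph{Upper bound.} For $N\ge\ell$ it follows from $\kall\le\ell-1$. So let $N<\ell$; balanced vectors are then those with entries in $\{0,1\}$. Let $v$ be normalized with constant diagonal $B>\max\{N,2N-4\}$, and fix an optimizer.

If two vectors $n,n'$ in its support occupy a common site, then $(n-n')^+(X)\le N-1$. In this situation \eqref{eq:yProp} and \eqref{eq:Exchange} would give $B\le2(N-2)$. Therefore
\begin{equation}
\label{eq:Overlap}
\|n-n'\|_\infty\le1\quad\text{whenever $n,n'$ in the support occupy a common site.}
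\end{equation}

Let $O_j$ be the set of vectors in the support with $n_j\ge1$. Suppose that the support contains $n^*$ with $n^*_i\ge2$. Let $A$ be the set of sites occupied by $n^*$, and put $a=|A|<N$. For $j\in A$, \eqref{eq:Overlap} gives $O_j\subseteq O_i$. Hence
\[
\Prob(O_j)\le\Prob(O_i)<\E n_i=\E n_j .
\]
So some vector in $O_j$ has $n_j\ge2$. This vector occupies $i$, and \eqref{eq:Overlap} applied to it gives $O_i\subseteq O_j$. Thus the sets $O_j$, $j\in A$, all equal one set $O$, and $\Prob(O)<N/\ell<1$.

Let $O'$ consist of the vectors in $O$ that have an entry larger than $1$. Each $n\in O'$ occupies a set $A'\supseteq A$. The preceding argument, applied to $n$, shows that $O_j=O$ for all $j\in A'$. Since $n^*\in O$, this forces $A'=A$. For $j\in A$ we have $n_j=1$ on $O\setminus O'$ and $n_j=0$ outside $O$. As the marginal is uniform, $\E[n_j\mid O']$ does not depend on $j\in A$. Hence
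\[
\E[n\mid O']=\frac Na\one_A .
\]

Choose $n'$ in the support but not in $O$. We compare two probability measures on $\Omega$, both with mean $\one_A+\frac{N-a}Nn'$.

The first is the mixture of the optimizer conditioned on $O'$, with weight $\frac aN$, and the point $n'$, with weight $\frac{N-a}N$. On $O'$ we have $n_jn_k\ge n_j+n_k-1$ and $n_j(n_j-1)/2\ge n_j-1$ for $j,k\in A$. It follows that
\[
\E[H(n)\mid O']\ge B(N-a)+\Big(\frac{2N}a-1\Big)W(\one_A)\ge B(N-a)+\frac NaW(\one_A).
\]
So the first measure costs at least
\[
W(\one_A)+\frac{N-a}NH(n')+\frac BN\,a(N-a).
\]

The second places one particle on each site of $A$ and adds $N-a$ particles drawn from $n'$ uniformly without replacement. The vector $n'$ vanishes on $A$, and each pair of its particles is retained with probability at most $\frac{N-a}N$. So the second measure costs at most
\[
W(\one_A)+\frac{N-a}NH(n')+a(N-a).
\]
Since $B>N$, we can improve the optimizer by replacing a small multiple of the first measure with the same multiple of the second. This contradiction proves the upper bound.

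\emph{Lower bound.} Let $\ell\ge N^2$. For $N\le4$ use Theorem \ref{the:Lower} c). For $N\ge5$ let $A=\{1,\ldots,N-1\}$, and split $A^c$ into sets $Z_2,\ldots,Z_{N-1}$ with at least $N$ elements each. For $i\ne j$ put $v_{ij}=0$ if both sites lie in $A$, or both lie in the same set $Z_k\cup\{k\}$. Put $v_{ij}=1$ otherwise, and let the diagonal be $2N-4$.

Consider a balanced vector with $n_1=1$, and let $c=n(A)\in\{1,\ldots,N-1\}$. Each of the $N-c$ particles outside $A$ has interaction $1$ with at least $\max\{1,c-1\}$ particles in $A$. Hence
\[
H(n)\ge(N-c)\max\{1,c-1\}\ge N-2 .
\]
With $\theta=N/\ell$, every balanced coupling therefore costs at least $(N-2)\theta$.

Now give weight $\theta/2$ to $\one_A+e_1$. For each $k\in\{2,\ldots,N-1\}$, give total weight $\theta/2$ to the site $k$ together with a random $(N-1)$-element subset of $Z_k$. Give total weight $\frac\theta N\big(|Z_k|-\frac{N-1}2\big)$ to a random $N$-element subset of $Z_k$. Every site then has mean occupation $\theta$, so the weights sum to $1$. This unbalanced coupling costs exactly $(N-2)\theta$.
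\end{proof}

In the second regime $N$ is close to a multiple of $\ell$. Here we solve the dual problem for balanced couplings first, and then show that its solution is feasible for the full dual problem. We work in the coordinates \eqref{eq:Shift}.

\begin{lem}[a dual solution with small oscillation]
\label{lem:Dual}
Let $v$ be normalized and $r\ge1$. Let $c_0\ge0$ be the minimum of $\E H(y)$ over all balanced couplings. Then there is $u\in\R^\ell$ such that
\begin{enumerate}[(i)]
\item $u(S)\le W(\one_S)$ for all $S\subseteq X$ with $|S|=r$,
\item $\frac r\ell\,u(X)=c_0$,
\item $|u_i-u_j|\le r-1$ for all $i,j\in X$.
\end{enumerate}
\end{lem}

\begin{proof}
Balanced couplings correspond to weights $\pi_S\ge0$ on the $r$-element sets with $\sum_S\pi_S\one_S=\frac r\ell\one$. This constraint implies $\sum_S\pi_S=1$, and it is satisfied by equal weights. Linear programming duality provides a vector $u$ with (i) and (ii). Among all such vectors take one of minimal Euclidean norm.

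Suppose that $u_i-u_j>r-1$. Let $S$ contain $j$ but not $i$, and let $S'$ arise from $S$ by replacing $j$ with $i$. Then
\[
u(S)<u(S')-(r-1)\le W(\one_{S'})-(r-1)\le W(\one_S).
\]
Hence $u+\varepsilon(e_j-e_i)$ satisfies (i) and (ii) for small $\varepsilon>0$. It has smaller norm than $u$, a contradiction.
\end{proof}

\begin{thm}[threshold near a multiple of $\ell$]
\label{the:Near}
Let $N\ge2$ and $\ell\ge3$, and let $r$ be the distance from $N$ to $\ell\Z$. If $N>\ell/2$ and $\ell\ge5r$, then
\[
\Big\lfloor\frac{\ell+r}2\Big\rfloor\le\kuni(N,\ell)\le\frac{\ell+r}2 .
\]
In particular, $\kuni(N,\ell)=(\ell+r)/2$ if in addition $\ell+r$ is even.
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{the:Lower} b). For the upper bound let $v$ be normalized with constant diagonal $B=(\ell+r)/2$. We have to find a balanced optimizer.

For $y\in\Z^\ell$ with $y(X)=r$, put $p=y^+(X)$ and $q=y^-(X)$, so that $p=q+r$. Since $v$ is normalized,
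\begin{equation}
\label{eq:HLower}
H(y)\ge\frac B2\big(|y|^2-r\big)-pq+W(y^+).
\end{equation}
If $r=0$, the right-hand side is at least $\frac14(\ell|y|^2-\|y\|_1^2)\ge0$, and so $y=0$ is optimal.

Let $r\ge1$, and take $u$ from Lemma \ref{lem:Dual}. We claim that
\[
\Psi(y):=\frac B2\big(|y|^2-r\big)-pq+W(y^+)-u\cdot y\ge0
\]
for all $y\in\Z^\ell$ with $y(X)=r$. Given the claim, \eqref{eq:HLower} and (ii) yield $\E H(y)\ge u\cdot\E y=c_0$ for every coupling, and the theorem follows. We prove the claim by induction on $|y|^2$.

\medskip
\noindent\emph{Case 1: all entries of $y$ lie in $\{-1,0,1\}$.} If $q=0$, the claim is (i). Otherwise write $y=\one_P-\one_M$ with disjoint $P$ and $M$. Let $Z$ be the set of the remaining sites, and put $\zeta=|Z|$ and $b=q+\zeta$. From $\ell=r+2q+\zeta$ we obtain
\[
b=\frac{\ell-r+\zeta}2\ge2r\qquad\text{and}\qquad\Psi(y)=\frac{q\zeta}2+W(\one_P)-u\cdot y .
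\]
Averaging (i) over the $r$-element subsets of $P$ gives $u(P)\le\frac{r-1}{p-1}W(\one_P)$. By $u(X)\ge0$ and (iii),
\[
b\,u(M)=q\,u(M\cup Z)+\sum_{j\in M,\ i\in Z}(u_j-u_i)\ge-q\,u(P)-(r-1)q\zeta .
\]
Therefore
\[
u\cdot y=u(P)-u(M)\le\Big(1+\frac qb\Big)\frac{r-1}{p-1}\,W(\one_P)+\frac{r-1}b\,q\zeta\le W(\one_P)+\frac{q\zeta}2 .
\]
In the last step we used $b\ge2r$ and $(1+q/b)(r-1)\le r-1+q=p-1$. Thus $\Psi(y)\ge0$.

\medskip
\noindent\emph{Case 2: $y\ge0$, and $y_i\ge2$ for some $i$.} Since $r<\ell$, there is $j$ with $y_j=0$. For $y'=y-e_i+e_j$ we have $|y|^2-|y'|^2\ge2$ and $W(y')\le W(y)+r-1$. Together with (iii), this gives
\[
\Psi(y)-\Psi(y')\ge B-2(r-1)\ge0 .
\]
The induction hypothesis applies to $y'$.

\medskip
\noindent\emph{Case 3: all other $y$.} Now $s=\max_iy_i\ge1$, $t=-\min_iy_i\ge1$ and $k=s+t-1\ge2$. Let $\delta$ be the smaller of the multiplicities of the entries $s$ and $-t$. Choose sets $I,J$ with $\delta$ elements each, such that $y=s$ on $I$ and $y=-t$ on $J$. Put $y'=y-\one_I+\one_J$.

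Passing from $y$ to $y'$ lowers $|y|^2$ by $2\delta k$, lowers both $p$ and $q$ by $\delta$, and does not increase $W(y^+)$. By (iii),
\[
\Psi(y)-\Psi(y')\ge\delta\big(Bk-(p+q-\delta)-(r-1)\big).
\]
In view of the induction hypothesis, it remains to show that
\begin{equation}
\label{eq:Goal}
p+q-\delta+r\le\frac{(\ell+r)k}2 .
\end{equation}
By the choice of $\delta$, the entries outside $I\cup J$ lie in an interval $[-t',s']$, where $(s',t')$ is $(s-1,t)$ or $(s,t-1)$. In both cases $s'+t'=k$.

If $t'=0$, then $t=1$, $q=\delta$ and $s\ge2$. Hence $r+\delta=p\ge2\delta$, so $p\le2r$. The left-hand side of \eqref{eq:Goal} is then at most $3r\le\ell+r$, and \eqref{eq:Goal} holds.

If $t'\ge1$, we use that convexity gives
\[
|x|\le\frac{2s't'+(s'-t')x}k\le\frac k2+\frac{s'-t'}k\,x\qquad\text{for }x\in[-t',s'] .
\]
The entries outside $I\cup J$ sum to $r-\delta(s-t)$. The integers $s'-t'$ and $s-t$ are consecutive, so their product is nonnegative. Also $s'-t'\le k-2$. Hence
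\begin{align*}
p+q-\delta=\delta k+\sum_{i\notin I\cup J}|y_i|
&\le\delta k+(\ell-2\delta)\frac k2+\frac{s'-t'}k\,r\\
&\le\frac{\ell k}2+\frac{k-2}2\,r .
\end{align*}
This is \eqref{eq:Goal}, and the induction is complete.
\end{proof}

\begin{rem}
The bounds of Theorem \ref{the:Near} also hold for $r=1$ and $\ell\in\{3,4\}$, where Theorems \ref{the:Lower} b) and \ref{the:Main} give $\kuni=2$. They thus cover all cases with $r\le1$, in which there is only one balanced coupling. In particular, the uniqueness result for three sites in \cite[Corollary 5.3]{Vo19} holds whenever $\min_iv_{ii}>2\vmax-\vmin$. The factor $2$ is optimal if $N$ is not divisible by $3$.
\end{rem}

\section{Validity of Monge's Ansatz under Strong Repulsion}
\label{sec:Monge}

A coupling with uniform marginal is in \emph{Monge-form} if it is the symmetrization of
\[
\frac1\ell\sum_{i\in X}\delta_{T_1(i)}\otimes\dots\otimes\delta_{T_N(i)}
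\]
for permutations $T_1,\ldots,T_N$ of $X$. This is the case if and only if all its weights on $\Omega$ are integer multiples of $1/\ell$; see \cite{FV18} and \cite[Section 2]{Vo19}. Indeed, the condition is clearly necessary. Conversely, such a coupling is the average of $\ell$ point masses on $\Omega$. Their occupation vectors form a nonnegative integer matrix with all row and column sums equal to $N$, and such a matrix is a sum of $N$ permutation matrices.

\begin{thm}[existence of optimizers in Monge-form]
\label{the:Monge}
Let $N,\ell\ge2$ and $\lambda=\overline\lambda$, and let $r$ be the distance from $N$ to $\ell\Z$.
\begin{enumerate}[a)]
\item If $r\le2$, every extreme point of the set of balanced couplings is in Monge-form.
\item If $r\le2$ or $r=\ell/2$, every $v$ satisfying \eqref{eq:CondOne} or \eqref{eq:CondTwo} admits an optimizer in Monge-form.
\item If $3\le r<\ell/2$, the off-diagonal entries of $v$ can be chosen so that, for every diagonal satisfying \eqref{eq:CondOne}, no optimizer is in Monge-form.
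\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:Shift}, a balanced coupling is the law $\pi$ of a random $r$-element set $S$ with $\Prob(i\in S)=r/\ell$ for all $i$. Up to a constant, its cost is $\E W(\one_S)$. In b) and c) all optimizers are balanced by Theorem \ref{the:Main}.

a) For $r\le1$ there is only one balanced coupling, and its weights are multiples of $1/\ell$. For $r=2$, setting $D_{ij}=\frac\ell2\pi_{\{i,j\}}$ identifies the balanced couplings with the symmetric doubly stochastic matrices $D$ with zero diagonal. By Birkhoff's theorem \cite{Bi46}, such a matrix is a convex combination of matrices $\frac12(\Pi+\Pi^T)$, where $\Pi$ is a permutation matrix with zero diagonal. These correspond to balanced couplings with weights in $\frac1\ell\Z$.

b) For $r\le2$ use a). For $r=\ell/2$ we have $\Prob(i,j\notin S)=\Prob(i,j\in S)$ for all $i\ne j$. Hence
\[
\E W(\one_S)=\tfrac12\,\E\big[W(\one_S)+W(\one_{S^c})\big].
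\]
Choose an $r$-element set $S_0$ that minimizes the expression in brackets. The coupling with weight $\frac12=\frac r\ell$ on each of $S_0$ and $S_0^c$ is optimal and in Monge-form.

c) Split $X$ into sets $A,G,Z$ with $|A|=|G|=r-1$ and $\zeta=|Z|=\ell-2r+2\ge3$. Put $d=\min\{r,\zeta\}\ge3$. For an $r$-element set $S$ let $g=|S\cap G|$ and $\omega=|S\cap Z|\in\{0,\ldots,d\}$, and define
\[
F(S)=d\,g\,(r-1-g)+(\omega-1)(d-\omega)+\frac{d\,g}{r-1}.
\]
This is a polynomial of degree at most two in $y=\one_S$. On $r$-element sets we have
\[
y_i^2=y_i=\frac1{r-1}\sum_{j\ne i}y_iy_j,\qquad1=\binom r2^{-1}\sum_{i<j}y_iy_j .
\]
So the off-diagonal entries of $v$ can be chosen such that $W(\one_S)=F(S)$.

If $0<g<r-1$, then $F>0$, because the first term is at least $d$ and the second is at least $-d$. If $g=r-1$, then $\omega\le1$ and $F=d\,\omega$. If $g=0$, then $\omega\ge1$ and $F=(\omega-1)(d-\omega)$. Thus $F\ge0$, with equality exactly for the three types
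\[
(g,\omega)=(r-1,0),\qquad(g,\omega)=(0,d),\qquad(g,\omega)=(0,1).
\]

Consider a coupling of zero cost. The marginal constraint on $G$ forces the first type to have probability $r/\ell$. Write $k/\ell$ and $(\ell-r-k)/\ell$ for the probabilities of the second and the third type. The constraint on $Z$ gives $\ell-r+k(d-1)=r\zeta$. Since $\ell-r=r+\zeta-2$, this means
\[
k=\frac{(r-1)(\zeta-1)+1}{d-1}.
\]
We have $0\le k\le\ell-r$, because $r\zeta=d\max\{r,\zeta\}\le d(\ell-r)$. Choosing the type with these probabilities, and then $S$ uniformly within its type, gives the correct marginal on $G$ and $Z$, and hence on $A$. So the minimal cost is zero, and every optimizer gives probability $k/\ell$ to the second type.

Finally, $d-1\ge2$ divides $(r-1)(\zeta-1)$, so $k$ is not an integer. Therefore no optimizer has all its weights in $\frac1\ell\Z$.
\end{proof}

For $\ell\le6$ every $N$ falls under b), while for $\ell\ge7$ the choice $N=3$ falls under c). This gives the following.

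\begin{coro}
For the uniform marginal on $\ell$ sites, condition \eqref{eq:CondOne} guarantees an optimizer in Monge-form for every $N\ge2$ if and only if $\ell\le6$.
\end{coro}

For $\ell=4$ and $\ell=5$ we always have $r\le2$. Theorem \ref{the:Monge} a) thus proves the conjecture in \cite[Section 5]{Vo19} that all balanced extremal couplings are then in Monge-form.

For $N=3$ and $\ell=6$, the same paper exhibits the non-Monge extreme point with weight $\frac14$ on each of the sets $\{1,2,3\}$, $\{1,4,5\}$, $\{2,4,6\}$ and $\{3,5,6\}$. It asks whether this state stays extremal when only its two-point marginal is retained. It does not. By the identity used in part b), its two-point marginal is the average of those of the four Monge couplings supported on $\{S,S^c\}$, with $S$ running through these sets, and these four marginals are distinct.

While $\kall(N,\ell)$ is now known for all parameters, we have not determined $\kuni(N,\ell)$ for every pair $(N,\ell)$. A natural next question is whether Theorem \ref{the:Near} extends to $\ell\ge3r$. Its lower bound holds in that range, and so do Cases 2 and 3 of its proof. Only Case 1 uses the stronger assumption $\ell\ge5r$.

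\end{document}
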